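\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumitem}

\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}

\ShortHeadings{Exact Neural Prior Editing}{Exact Neural Prior Editing}
\firstpageno{1}

\begin{document}

\title{Exact Neural Prior Editing for Graph Filters:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{Preprint, January 2027}
\maketitle

\begin{abstract}%
The scores produced by a graph filter can be steered by letting a neural network edit the filter's input. The main theorem of Krasanakis and Papadopoulos (2023) asserts that, given $d$ suitable node features, networks of width $d+2$ bring the scores arbitrarily close to the minimum of a loss. We prove this conclusion in every instance in which it is true, with zero error and width two. The proof is one recursion and invokes no approximation theorem. One hypothesis of the original theorem, that the features contain all signals entering the loss, is informal. If it refers to the loss as a function of the filter's input, our argument gives the whole theorem. If it refers to the loss as a function of the filter's output, which is how the original work applies it, the theorem is false on a path of four nodes. For that reading we determine exactly which filters and features make it true.
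\end{abstract}

\section{Introduction}
Graph filters spread prior node values along edges and return posterior scores, which are then used to rank or recommend nodes. When the scores must meet a further objective, such as parity between two groups of people, one can keep the filter and change its priors. \citet{kp} let a multilayer perceptron compute the new prior of each node from that node's features, and justify this design with a filter-aware universal approximation theorem.

Their argument studies approximate gradient flows of priors, lifts the flows to parameter space, factorizes the Hessian of the loss, and finally calls on the approximation theory of \citet{kidger}. Yet the conclusion only asks a network to take suitable values on finitely many nodes. We therefore assign those values directly, one layer at a time. Doing so also exposes the only obstruction: nodes with equal features always receive equal priors. Under the reading adopted in the original work, the hypotheses do not remove this obstruction, so that version of the theorem cannot be proved.

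We make three contributions:
\begin{itemize}[noitemsep,topsep=0pt]
\item[a)] We show, by a short self-contained argument, that the theorem's conclusion is equivalent to a linear condition and then holds with zero error, width two, and explicit depth (Theorem~\ref{main}).
\item[b)] We deduce the full theorem when its feature hypothesis accounts for the filter, and in particular whenever nodes have distinct features (Corollary~\ref{full}).
\item[c)] We refute the theorem when that hypothesis ignores the filter (Theorem~\ref{counter}), and find the exact condition that restores it (Theorem~\ref{repair}).
\end{itemize}

\section{Background and Related Work}
This section fixes the setting. Subsections~\ref{gsp} and~\ref{gnn} describe filters and networks, Subsection~\ref{claim} states the theorem under study, and Subsection~\ref{related} reviews interpolation by narrow networks. Table~\ref{notation} collects our symbols.

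\begin{table}[hbt]
\centering
\footnotesize
\begin{tabular}{l|l}
\textbf{Notation} & \textbf{Interpretation}\\
\hline
$\mathcal{V}$, $q[v]$ & Finite node set, and the value of signal $q$ at node $v$\\
$\|x\|$, $\mathcal{I}$ & Euclidean norm, identity matrix\\
$F(\hat{A})$, $p$ & Graph filter, post-processing vector\\
$G$ & The matrix $\diag(p)F(\hat{A})$ that maps priors to posteriors\\
$H^{(0)}$ & Feature matrix, with $d$ columns and $m$ distinct rows\\
$\mathcal{U}$ & Space of signals that agree on nodes with equal features\\
$\mathcal{L}$, $\mathcal{R}$, $r_\infty$ & Loss, its domain, and its minimizer
\end{tabular}
\caption{Symbols used throughout.}
\label{notation}
\end{table}

\subsection{Graph Signal Processing}\label{gsp}
A graph signal is a vector in $\mathbb{R}^{|\mathcal{V}|}$. An undirected graph with adjacency matrix $A$ and degree matrix $D$ has the normalization $\hat{A}=D^{-1/2}AD^{-1/2}$, whose eigenvalues lie in $[-1,1]$. A filter is a convergent series $F(\hat{A})=\sum_{n\geq0}f_n\hat{A}^n$. For instance, personalized pagerank with parameter $a\in(0,1)$ is the positive definite filter $(1-a)(\mathcal{I}-a\hat{A})^{-1}$. Given a post-processing vector $p$, priors $q$ yield posteriors $r=Gq$, where $G=\diag(p)F(\hat{A})$.

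\subsection{Graph Neural Networks}\label{gnn}
Let $H^{(0)}$ have one row per node and $d\geq1$ columns, and let $m$ count its distinct rows. A \emph{network} of depth $L$ computes
\begin{align*}
H^{(\ell)}&=\relu\big(H^{(\ell-1)}W^{(\ell)}+b^{(\ell)}\big),\qquad \ell=1,\dots,L-1,\\
H^{(L)}&=H^{(L-1)}W^{(L)}+b^{(L)},
\end{align*}
where $\relu(x)=\max\{0,x\}$ acts entrywise and $H^{(L)}$ has one column. Its width is the number of columns of each hidden layer. As usual, the same bias is added to every row.\footnote{With a separate bias for each node the problem is trivial: take $W^{(L)}=0$ and let $b^{(L)}$ be the desired priors.} Forming $GH^{(L)}$ gives a predict-then-propagate model \citep{klicpera}.

We call two nodes \emph{twins} if their rows in $H^{(0)}$ are equal, and define the linear space
$$\mathcal{U}=\big\{q\in\mathbb{R}^{|\mathcal{V}|}\;\big|\;q[u]=q[v]\text{ for all twins }u,v\big\}.$$

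\subsection{Filter-aware universal approximation}\label{claim}
The main theorem of \citet[Subsection~3.3]{kp} has the following hypotheses. As in that work, a domain is a region over which one optimizes; we only use that it has more than one point.
\begin{itemize}[leftmargin=3em]
\item[(H1)] $F(\hat{A})$ is positive definite, with extreme eigenvalues $\lambda_1\leq\lambda_{\max}$.
\item[(H2)] The loss $\mathcal{L}$ is twice differentiable and has a unique minimizer $r_\infty$ in a domain $\mathcal{R}$. There, its Hessian linearizes its gradient with error at most $\epsilon_{\mathbb{H}}\geq0$, and
\begin{equation}\label{growth}
\tfrac{\lambda_1\min_v p[v]}{\lambda_{\max}\max_v p[v]}\,\|\nabla\mathcal{L}(r)\|>2\epsilon_{\mathbb{H}}\|r-r_\infty\|\qquad\text{for all }r\in\mathcal{R}\setminus\{r_\infty\}.
\end{equation}
\item[(H3)] The columns of $H^{(0)}$ include the original priors $q_0$ and every graph signal that takes part in computing the loss.
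\end{itemize}
Its conclusion is:
\begin{itemize}[leftmargin=3em]
\item[(C)] For each $\epsilon_\infty>0$, some network of width $d+2$ and depth $L\geq4$ satisfies $\|GH^{(L)}-r_\infty\|<\epsilon_\infty$.
\end{itemize}
Hypothesis (H3) speaks of a formula rather than a function. We give it the following mathematical meaning.

\begin{definition}\label{blind}
A function of graph signals is \emph{twin-blind} if exchanging the entries of any two twins preserves both its domain and its value.
\end{definition}

Any scalar formula built from its argument and the columns of $H^{(0)}$, using entrywise operations and sums or maxima over all nodes, is twin-blind. The computation of the loss can be taken to start either before or after the filter, so (H3) has two readings:
\begin{itemize}[leftmargin=3.5em]
\item[(H3a)] \emph{Prior reading.} The function $q\mapsto\mathcal{L}(Gq)$ on $\{q\,|\,Gq\in\mathcal{R}\}$ is twin-blind.
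\item[(H3b)] \emph{Posterior reading.} The function $r\mapsto\mathcal{L}(r)$ on $\mathcal{R}$ is twin-blind.
\end{itemize}
In both, $q_0$ remains a column. The original work relies on the posterior reading when it selects three features for its fairness objective (its Subsection~4.2). We settle both readings.

\subsection{Interpolation by narrow networks}\label{related}
It is known that narrow networks can fit arbitrary values on $m$ distinct points. \citet{hanin} achieve this with width $d+1$. They remove extreme points of a convex hull one by one, correct each with a minimum and a maximum against sufficiently steep affine functions, and then convert the resulting expression into a network. \citet[Proposition~3.6]{devore} construct a shallow interpolant on the line and convert it into a network of width three. Closest to our construction are \citet[Theorem~3.3 of the revised version]{hz1}, who project the points to a line and treat them from left to right with two layers each. They obtain width two and depth $2m$, and show that width one is insufficient in general.

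We borrow from this literature the projection to a line \citep[see also][]{park}, the left-to-right order, and the use of one neuron for the input and another for a running output. The identity by which we shift a hinge from layer to layer also appears, next to such a running output, in \citet[Equation~38]{hz2}. Our proof combines these ideas in a single recursion with one layer per point.

On graphs, \citet{wang} study universality when the filter is learned, whereas here it is fixed. \citet{rosenbluth} observe that suitable positional encodings make even plain perceptrons universal at each graph size, which is the principle behind our use of distinct features.

\section{Exact Prior Editing}\label{exact}
In this section we determine which posteriors neural prior editing can reach. Subsection~\ref{reach} answers this without reference to a loss, and Subsection~\ref{optimal} applies the answer to loss minimizers.

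\subsection{Reachable posteriors}\label{reach}
The idea is to give each node a countdown and a stored value. Every layer lowers the countdowns and adds a multiple of each node's countdown to its stored value. We choose the multiple to make the value correct at the nodes whose countdown is about to expire. Afterwards their countdown is zero, so later layers leave them alone. This yields Theorem~\ref{main} (proof in Appendix~\ref{proofs}).

\begin{theorem}\label{main}
For any filter, post-processing vector, feature matrix, and signal $r_\infty$, the following are equivalent:
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(i)] Networks of unrestricted width and depth make $\|GH^{(L)}-r_\infty\|$ arbitrarily small.
\item[(ii)] $r_\infty=Gq$ for some $q\in\mathcal{U}$.
\item[(iii)] For every width of at least two and every depth $L\geq m+2$, some network satisfies $GH^{(L)}=r_\infty$.
\end{itemize}
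\end{theorem}

Clearly (iii) implies (C), and (C) implies (i). Thus (C) is itself equivalent to (ii), and our construction covers every instance in which (C) is true, however the hypotheses are read.

\subsection{Reaching the minimum of a loss}\label{optimal}
A unique minimizer inherits the symmetries of the function it minimizes. Under the prior reading, this remark verifies (ii) and gives the original theorem with a stronger conclusion (proof in Appendix~\ref{proofs}).

\begin{corollary}\label{full}
Assume (H1), (H2), and (H3a). Then (C) holds. Moreover, the error can be made zero at every width of at least two and every depth $L\geq m+2$.
\end{corollary}

When there are no twins, both readings hold automatically and the original theorem is true as printed. This is the case if the entries of $q_0$ are distinct, or if a column of node indices is appended to $H^{(0)}$. It is also the case if the columns of $F(\hat{A})$ are counted among the signals in (H3), because an invertible matrix has distinct rows.

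\section{Limits of Surrogates for Fairness-Aware Filtering}\label{limits}
We now turn to the posterior reading. Subsection~\ref{example} shows that it does not suffice, and Subsection~\ref{features} identifies what it lacks.

\subsection{A fairness objective that cannot be approximated}\label{example}
\citet{kp} use as features the priors $q_0$, the original posteriors $r_0=Gq_0$, and the indicator $s$ of a protected group. Theorem~\ref{counter} (proof in Appendix~\ref{proofs}) uses the same three. Its loss asks to raise the score of the only protected node to the average score of the others, and to keep the remaining scores.

\begin{theorem}\label{counter}
On the path $1-2-3-4$, take personalized pagerank with any $a\in(0,1)$, and let $p=(1,1,1,1)^T$, $q_0=(0,1,1,0)^T$, $s=(1,0,0,0)^T$, and $H^{(0)}=[q_0,r_0,s]$. On $\mathcal{R}=\mathbb{R}^4$ define
$$\mathcal{L}(r)=\tfrac12\|r-r_0-\gamma s\|^2,\qquad \gamma=\tfrac{4-2\sqrt2\,a}{3(2+a)}>0.$$
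Then (H1), (H2), and (H3b) hold, but every network satisfies
$$\|GH^{(L)}-r_\infty\|\geq\frac{\gamma a}{\sqrt{2a^2+(2+a)^2}}.$$
\end{theorem}

For $a=0.85$ the bound exceeds $0.05$. Nodes $2$ and $3$ have equal features and equal ideal posteriors. They nevertheless need different priors, since only node $2$ is adjacent to the protected node.

The example does not hinge on Definition~\ref{blind}, as every fixed signal in the formula for $\mathcal{L}$ is literally a column of $H^{(0)}$. It survives the addition of $p$, $r_\infty$, the node degrees, and any signals $\hat{A}^nq_0$ as further columns, because all of these agree on nodes $2$ and $3$. The proof also works for every $\gamma>0$, so requiring $r_0$ to be close to $r_\infty$ does not help.

\subsection{Node features that suffice}\label{features}
The posterior reading places $r_\infty$ in $\mathcal{U}$, whereas networks reach $G\mathcal{U}$. Theorem~\ref{repair} (proof in Appendix~\ref{proofs}) shows that nothing else is missing.

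\begin{theorem}\label{repair}
Fix $H^{(0)}$, a filter satisfying (H1), and a vector $p$ whose entries are non-zero and of one sign. Then (C) holds for all losses satisfying (H2) and (H3b) if and only if $G\mathcal{U}=\mathcal{U}$. This equality holds whenever $p\in\mathcal{U}$ and $\hat{A}\mathcal{U}\subseteq\mathcal{U}$.
\end{theorem}

The assumption on $p$ loses no generality, since Inequality~\ref{growth} forces it.

\section{Discussion}
Subsection~\ref{compare} compares our argument with earlier ones, and Subsection~\ref{scope} marks its limits.

\subsection{Comparison with earlier proofs}\label{compare}
Gradient flows, Jacobians, the Hessian factorization, and the universal approximation theorem are all absent from our proof. From (H1) and (H2) we need only that $G$ is invertible and that the minimizer is unique, so the argument also applies to non-smooth losses. It further locates a gap in the original proof. The last step there approximates the optimal priors by a network that acts on each row separately, which presupposes that those priors lie in $\mathcal{U}$.

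One could also derive (C) from (ii) by citing an interpolation result of Subsection~\ref{related}. Our recursion replaces the proofs of those results too, although this saving is more modest. It needs no intermediate representation to convert, no choice of sufficiently steep slopes, and only one rule for all assignment layers. The reason is that it never controls the stored values of nodes still waiting for their turn. The activation may clip those values, since each is corrected by solving one linear equation when its turn comes.

\subsection{Applicability}\label{scope}
Like the original theorem, our results concern the existence of weights. They do not show that training finds them, and the depth $m+2$ can be as large as $|\mathcal{V}|+2$. Conversely, Theorem~\ref{counter} does not dispute the experiments of \citet{kp}, whose system applies further transformations after filtering.

\section{Conclusions and Future Work}
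Neural prior editing reaches exactly the posteriors in $G\mathcal{U}$, and two neurons per layer suffice. This proves the filter-aware universal approximation theorem under its prior reading, and shows that its posterior reading is valid precisely when $G\mathcal{U}=\mathcal{U}$. It would be useful to find conditions on graphs and losses under which a depth independent of the number of nodes already gives a small error.

\appendix
\section{Proofs}\label{proofs}
The first two proofs form the entire argument for the approximation theorem. The last two concern only its posterior reading.

\bigskip
\noindent\textbf{Theorem~\ref{main}}
\textit{For any filter, post-processing vector, feature matrix, and signal $r_\infty$, the following are equivalent: (i) networks of unrestricted width and depth make $\|GH^{(L)}-r_\infty\|$ arbitrarily small; (ii) $r_\infty=Gq$ for some $q\in\mathcal{U}$; (iii) for every width of at least two and every depth $L\geq m+2$, some network satisfies $GH^{(L)}=r_\infty$.}

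\medskip
\begin{proof}
Trivially (iii) implies (i). Twins have equal rows in every layer, so $GH^{(L)}$ always lies in the closed subspace $G\mathcal{U}$. Hence (i) implies (ii).

Assume (ii). Choose $w\in\mathbb{R}^d$ orthogonal to none of the finitely many differences of distinct rows of $H^{(0)}$, and a constant $\beta$ that makes the signal $t=H^{(0)}w+\beta$ positive. Then $t[u]=t[v]$ exactly when $u,v$ are twins. Let $t_1<\dots<t_m$ be the values of $t$, and put $t_0=0$ and $\mu=\min_v q[v]$.

The first layer outputs the two columns $x_0=t$ and $z_0=0$. For $k=1,\dots,m$, layer $k+1$ outputs
$$x_k=\relu\big(x_{k-1}-(t_k-t_{k-1})\big),\qquad z_k=\relu\big(z_{k-1}+c_kx_{k-1}\big).$$
By induction, $x_k=\relu(t-t_k)$. The nodes $v$ with $t[v]=t_k$ are twins, so they share the values $q[v]$ and $z_{k-1}[v]$, and they have $x_{k-1}[v]=t_k-t_{k-1}>0$. Choosing
$$c_k=\frac{q[v]-\mu-z_{k-1}[v]}{t_k-t_{k-1}}$$
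gives them $z_k[v]=q[v]-\mu\geq0$. This value never changes again, because $x_j[v]=0$ for all $j\geq k$. The last layer therefore outputs $z_m+\mu=q$, at depth $m+2$.

For larger widths, add zero columns. For larger depths, insert identity layers before the last one; $\relu$ leaves their non-negative inputs unchanged.
\end{proof}

\noindent\textbf{Corollary~\ref{full}}
\textit{Assume (H1), (H2), and (H3a). Then (C) holds. Moreover, the error can be made zero at every width of at least two and every depth $L\geq m+2$.}

\medskip
\begin{proof}
Inequality~\ref{growth} at any $r\neq r_\infty$ gives $\min_vp[v]/\max_vp[v]>0$, so $p$ has no zero entry. By (H1), $G$ is then invertible, and $q_\infty=G^{-1}r_\infty$ is the unique minimizer of $q\mapsto\mathcal{L}(Gq)$. By (H3a), exchanging the entries of two twins in $q_\infty$ gives a minimizer, hence $q_\infty$ itself. So $q_\infty\in\mathcal{U}$ and Theorem~\ref{main} applies. For (C), take width $d+2$ and depth $\max\{4,m+2\}$.
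\end{proof}

\noindent\textbf{Theorem~\ref{counter}}
\textit{For the path, filter, features, and loss $\mathcal{L}(r)=\frac12\|r-r_0-\gamma s\|^2$ of Subsection~\ref{example}, hypotheses (H1), (H2), and (H3b) hold, but every network satisfies $\|GH^{(L)}-r_\infty\|\geq\gamma a/\sqrt{2a^2+(2+a)^2}$.}

\medskip
\begin{proof}
The edges $12$, $23$, $34$ have weights $\frac1{\sqrt2}$, $\frac12$, $\frac1{\sqrt2}$ in $\hat{A}$, and $G=(1-a)(\mathcal{I}-a\hat{A})^{-1}$ is positive definite. Substitution in $(\mathcal{I}-a\hat{A})r_0=(1-a)q_0$ confirms that
$$r_0=\tfrac{1}{2+a}\big(\sqrt2\,a,\;2,\;2,\;\sqrt2\,a\big)^T.$$
Thus nodes $2$ and $3$ are twins. The unique minimizer $r_\infty=r_0+\gamma s$ lies in $\mathcal{U}$, which gives (H3b). The gradient $\nabla\mathcal{L}(r)=r-r_\infty$ is affine, so the Hessian linearizes it exactly. Hence (H2) holds with any $0\leq\epsilon_{\mathbb{H}}<\lambda_1/(2\lambda_{\max})$.

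Now let
$$g=(\mathcal{I}-a\hat{A})(0,1,-1,0)^T=\big(-\tfrac{a}{\sqrt2},\;1+\tfrac a2,\;-1-\tfrac a2,\;\tfrac{a}{\sqrt2}\big)^T.$$
Since $\hat{A}$ is symmetric, $g^TGq=(1-a)(q[2]-q[3])$ for all $q$. This vanishes for $q=q_0$ and for every network output $q=H^{(L)}$. By the Cauchy--Schwarz inequality,
$$\|GH^{(L)}-r_\infty\|\geq\frac{|g^T(GH^{(L)}-Gq_0-\gamma s)|}{\|g\|}=\frac{\gamma\,|g^Ts|}{\|g\|}=\frac{\gamma a}{\sqrt{2a^2+(2+a)^2}}.$$
\end{proof}

\noindent\textbf{Theorem~\ref{repair}}
\textit{Fix $H^{(0)}$, a filter satisfying (H1), and a vector $p$ whose entries are non-zero and of one sign. Then (C) holds for all losses satisfying (H2) and (H3b) if and only if $G\mathcal{U}=\mathcal{U}$. This equality holds whenever $p\in\mathcal{U}$ and $\hat{A}\mathcal{U}\subseteq\mathcal{U}$.}

\medskip
\begin{proof}
Under (H2) and (H3b), exchanging twins fixes the unique minimizer, so $r_\infty\in\mathcal{U}$. If $G\mathcal{U}=\mathcal{U}$, Theorem~\ref{main} gives (C).

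Conversely, for each $y\in\mathcal{U}$ the loss $\frac12\|r-y\|^2$ on $\mathbb{R}^{|\mathcal{V}|}$ satisfies (H3b), and it satisfies (H2) for all sufficiently small $\epsilon_{\mathbb{H}}$. If (C) holds for these losses, Theorem~\ref{main} gives $\mathcal{U}\subseteq G\mathcal{U}$. Comparing dimensions gives equality.

Finally, $\hat{A}\mathcal{U}\subseteq\mathcal{U}$ implies $F(\hat{A})\mathcal{U}\subseteq\mathcal{U}$, and $p\in\mathcal{U}$ implies $\diag(p)\mathcal{U}\subseteq\mathcal{U}$. Then $G\mathcal{U}\subseteq\mathcal{U}$, with equality because $G$ is invertible.
\end{proof}

\end{document}
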